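# Learning Conjunctive Concepts from Queries in Scenes with Many Objects

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, structural domains, conjunctive concepts, membership queries, subset queries, lower bounds.

**Abstract.** We study whether queries make existential conjunctive concepts learnable in time polynomial in the number $k$ of objects per scene. It is shown that a single conjunction over one Boolean attribute and one Boolean binary relation can conceal any Boolean circuit of size proportional to $k$, so that a membership query to the concept reveals at most one value of the circuit. As a consequence, exact learning requires $2^{\Omega(k)}$ membership, subset, and equivalence queries, however much computation is allowed. PAC learning with membership and subset queries is impossible in polynomial time unless RP = NP. On the other hand, when no binary relations are defined, membership queries make the class learnable in time polynomial in both $k$ and the number of attributes. For arbitrary relations we give a membership query algorithm whose dependence on $k$ is $2^{O(k\log k)}$. These results settle Haussler's question about membership queries for both bounded and unbounded scenes.

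## 1. Introduction

Winston (1975) proposed that a structural concept such as an arch could be learned from *near misses*, scenes that differ from a positive example in one respect. In an attribute-based domain this works perfectly: a Boolean conjunction is identified by changing the attributes of one positive example, one at a time, and asking whether the result is still positive. In a structural domain the altered scene may remain positive because its objects can be matched to the concept in a new way. The learner is never told which matching was used.

Haussler (1989) formalized this setting by introducing *existential conjunctive concepts*. He showed that they are hard to learn from random examples, even on two-object scenes. He also gave an algorithm that uses about $k!$ subset queries per example on scenes with $k$ objects, and asked whether membership queries would suffice instead. He kept $k$ constant, since matching a concept to a scene is NP-complete.

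Later work suggests that this restriction might be unnecessary, because the teacher can be made to do the matching. Conjunctive queries without negation or inequality are NP-hard to evaluate, yet with membership queries they are learnable in time polynomial in the number of variables (ten Cate, Dalmau & Kolaitis, 2013; ten Cate, et al., 2024). For the same reason, the hardness of evaluation does not itself rule out a learner that outputs an expression. Algorithms for richer first-order classes are exponential in the number of variables (Khardon, 1999). For Haussler's class with $n$ Boolean relations, one can regard the target as a DNF formula with $k!$ terms and recover one of them by the method of Alman, et al. (2025), in time $\exp(O((k\log k+\log n)^2))$. We know of no earlier superpolynomial lower bound on the number of membership and equivalence queries needed for this class.

Our main result is that uncertainty about the matching can conceal an arbitrary computation (Theorem 1, Section 3). Given a circuit with a secret key, we construct one conjunction, with a number of variables linear in the size of the circuit. Certain scenes encode inputs and are labeled by the output of the circuit. The label of every other scene is independent of the key.

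From this we obtain an unconditional $2^{\Omega(k)}$ lower bound on the number of queries needed for exact learning. It holds even if the learner may propose unions of exponentially many concepts (Theorem 2, Section 4.1). We also show that membership and subset queries together do not give polynomial-time PAC learning unless RP = NP (Theorem 3, Section 4.2).

Section 5 contains two complementary algorithms. The first shows that membership queries suffice for each fixed $k$, and that the exponent in Theorem 2 is optimal up to a factor $O(\log k)$ (Theorem 4). It also repairs a gap in Haussler's subset query algorithm. The second is polynomial in all parameters when there are no binary relations (Theorem 5). Thus a single binary relation separates polynomial from exponential query complexity. Section 6 lists some open problems.

## 2. Scenes, concepts, and queries

### 2.1. Existential conjunctive concepts

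We use the definitions of Haussler (1989). There are $n$ relations in all, each either an *attribute* (unary) or binary. A relation is *linear* if its values are linearly ordered, and *tree-structured* if its values are the leaves of a rooted tree. A *scene* is a finite set of objects, with a value for each attribute on each object and for each binary relation on each ordered pair of distinct objects. Isomorphic scenes are identified. Unless we say otherwise, the instance space consists of the scenes with at most $k$ objects.

An *atomic formula* restricts one relation, on one variable or one ordered pair of distinct variables, to a range of consecutive values (linear case) or to the leaves below one node (tree-structured case). An *existential conjunctive expression* has the form

$$\exists^* x_1,\dots,x_r:\ f_1 \text{ and }\cdots\text{ and } f_s,$$

where the $f_i$ are atomic. A scene satisfies it if some 1-1 mapping of the variables to objects makes every $f_i$ true. We identify an expression with its *concept*, the set of scenes satisfying it.

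All our lower bounds use the set $R_0$ consisting of one Boolean attribute, **marked**, and one Boolean binary relation, **adjacent**. If $\Delta$ is an undirected graph with $k$ nodes, then $(\Delta,X)$ denotes the scene with adjacency relation $\Delta$ in which the nodes of $X$ are marked.

For sets $A\subseteq B$, the *interval* $[A,B]$ is the family $\{X:A\subseteq X\subseteq B\}$. An *expression on $\Delta$* is given by an interval $[A,B]$ of sets of nodes. It has one variable per node and specifies **adjacent** on every ordered pair as in $\Delta$. It requires the nodes in $A$ to be marked and the nodes outside $B$ to be unmarked. A scene with at most $k$ objects satisfies it exactly when it is isomorphic to $(\Delta,X)$ for some $X\in[A,B]$.

### 2.2. Learning from queries

Let $\phi$ be the target concept. Following Angluin (1988), a *membership query* asks whether a given scene is in $\phi$, a *subset query* asks whether $h\subseteq\phi$, and an *equivalence query* asks whether $h=\phi$. A failed equivalence query returns a counterexample chosen by the teacher.

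An *exact* learner must identify $\phi$. A *PAC* learner receives random examples from an arbitrary distribution and must, with probability at least $1-\delta$, output a hypothesis with error at most $\epsilon$. Hypotheses are existential conjunctive expressions unless stated otherwise. For PAC learning it suffices to find a hypothesis consistent with a sample of size polynomial in $n$, $k$, $1/\epsilon$, and $\log(1/\delta)$ (Haussler, 1989, Proposition 3 and Lemma 2).

## 3. Concealing a circuit in a single conjunction

### 3.1. Circuits with keys

A *circuit* is an acyclic network in which each wire runs from one gate to one other gate. There are three kinds of gates.

1. A *source* has no incoming wire and one outgoing wire. It supplies an *input* bit, a *key* bit, or a *guess* bit.
2. A *logic gate* has one or two incoming wires and one or two outgoing wires. It computes a Boolean function and sends the result along each outgoing wire.
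3. The unique *output gate* has one incoming wire and no outgoing wire.

Every gate therefore has a path to the output gate. For a key $a$ and input $x$, we put $C_a(x)=1$ if some setting of the guess bits makes the output 1, and $C_a(x)=0$ otherwise. The *size* of $C$ is its number of gates. Ordinary Boolean circuits can be put in this form with a constant factor increase in size.

**Theorem 1.** There is a constant $c_0$ with the following property. For every circuit $C$ of size $s$ and every $k\ge c_0s$, there are a graph $\Delta$ with $k$ nodes and degree at most $c_0$, a set $U$ of scenes of the form $(\Delta,X)$, and distinct scenes $z_x\in U$, one for each input $x$, such that for every key $a$ some expression $\phi_a$ on $\Delta$ satisfies

$$\phi_a=U\setminus\{z_x: C_a(x)=0\} \tag{1}$$

on scenes with at most $k$ objects. One can construct $\Delta$, $z_x$, and $\phi_a$ in time polynomial in $k$. Given a scene, one can decide in polynomial time whether it is in $U$ and whether it is some $z_x$, and if so find $x$.

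The plan of accepting malformed encodings, so that queries about them are useless, comes from Angluin and Kharitonov (1995). They could add terms to a DNF formula for this purpose, whereas we have only one term. Moreover, every way of filling in its unspecified marks gives a positive scene, and these scenes must not betray the key. Our first task is to control all of them up to isomorphism.

### 3.2. Intervals with prescribed orbits

The following lemma supplies intervals that are indistinguishable up to symmetry, except on one layer whose contents we may choose freely.

**Lemma 1.** Let a finite group $G$ act faithfully on a finite set $\Sigma$ with $|\Sigma|\ge2$. There are a finite set $E$, a group $\Gamma$ of permutations of $E$, a surjective homomorphism $\rho:\Gamma\to G$ with kernel $K$, and pairwise disjoint nonempty families $\mathcal W$ and $\mathcal X_\sigma$ ($\sigma\in\Sigma$) of subsets of $E$ such that

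(i) $\gamma\mathcal W=\mathcal W$ and $\gamma\mathcal X_\sigma=\mathcal X_{\rho(\gamma)\sigma}$ for all $\gamma\in\Gamma$;

(ii) each $\mathcal X_\sigma$ is a single orbit of $K$;

(iii) for every nonempty $D\subseteq\Sigma$ there is an interval $I_D$ of subsets of $E$ with

$$\{\gamma X:\gamma\in K,\ X\in I_D\}=\mathcal W\cup\bigcup_{\sigma\in D}\mathcal X_\sigma .$$

**Proof.** Let $L=|\Sigma|$ and $[L]=\{1,\dots,L\}$. Let $\Lambda$ be the vector space over the two-element field with basis $\Sigma$. The group $G$ acts linearly on $\Lambda$.

*Step 1: a coloring.* Let $V=[L]\times\Lambda^L$, and say that the point $(i,u)$ lies in part $i$. For $Y\subseteq V$ of size $L-1$, define

$$\kappa(Y)=\sum_{(i,u)\in Y}u_j$$

if $Y$ has exactly one point in each part other than $j$. If there is no such $j$, put $\kappa(Y)=0$.

For each nonempty $D\subseteq\Sigma$, list all its members as $\sigma_1,\dots,\sigma_L$, with repetitions if necessary. Choose a set $T_D$ with one point in each part such that, for every $j$, deleting the point in part $j$ leaves a set of color $\sigma_j$. This is possible because the $j$th requirement is one linear equation involving only $j$th coordinates. For $J\subseteq[L]$, let $T_{D,J}$ consist of the points of $T_D$ in the parts indexed by $J$.

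We claim that if $|J|\le L-2$, then for all $D,D'$ and $\tau\in G$ there is a permutation $\pi$ of $V$ with

$$\pi T_{D,J}=T_{D',J}\quad\text{and}\quad \kappa(\pi Y)=\tau\kappa(Y)\text{ for all }Y. \tag{2}$$

Take $\pi(i,u)=(i,\tau u+t^i)$, where $t^i\in\Lambda^L$ and $\tau$ acts on each coordinate. The first requirement determines $t^i$ for $i\in J$. The second holds if $\sum_{i\ne j}t^i_j=0$ for every $j$. For each $j$ there is an index $i\notin J\cup\{j\}$, and the free entry $t^i_j$ can be chosen to satisfy this equation. This proves the claim.

*Step 2: the group.* Here we use valuation functions, as Hubička, Konečný and Nešetřil (2022) do in extending partial automorphisms. Let $p=|V|-L+1$, let $\mathcal Z$ be the family of $p$-element subsets of $V$, and let

$$E=\{(v,\chi):v\in V,\ \chi:\mathcal Z\to\Lambda\}.$$

The pairs with a given $v$ form a *fiber*. A *section over* $N\subseteq V$ is a set $X=\{(v,\chi_v):v\in N\}$. We write $X|Z$ for its restriction to $Z\subseteq N$. A section $X$ over $Z\in\mathcal Z$ has the color

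$$\operatorname{col}(X)=\sum_{v\in Z}\chi_v(Z).$$

Let $\Gamma$ consist of the permutations $\gamma$ of $E$ that map fibers to fibers and for which some $\tau\in G$ satisfies $\operatorname{col}(\gamma X)=\tau\operatorname{col}(X)$ for all sections $X$ of size $p$. Every member of $\Lambda$ occurs as a color, so $\tau$ is unique. Call it $\rho(\gamma)$. Then $\Gamma$ is a group and $\rho$ is a homomorphism.

This group has the following *extension property*. Let $\pi$ permute $V$, let $\tau\in G$, and let $X,X'$ be sections over $N,\pi N$. Suppose that

$$\operatorname{col}(X'|\pi Z)=\tau\operatorname{col}(X|Z)\quad\text{for all }Z\in\mathcal Z\text{ with }Z\subseteq N. \tag{3}$$

Then some $\gamma\in\Gamma$ has $\rho(\gamma)=\tau$ and $\gamma X=X'$.

To see this, consider the map $(v,\chi)\mapsto(\pi v,\tilde\chi)$ with $\tilde\chi(Z)=\tau\chi(\pi^{-1}Z)$. It lies in $\Gamma$ and has image $\tau$ under $\rho$, so $\rho$ is surjective. After applying it to $X$, we may assume that $\pi$ and $\tau$ are identities.

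For $v\in N$ put $\eta_v=\chi'_v-\chi_v$, where $(v,\chi_v)\in X$ and $(v,\chi'_v)\in X'$. By (3), $\sum_{v\in Z}\eta_v(Z)=0$ whenever $Z\subseteq N$. For each other $Z\in\mathcal Z$, pick one $v\in Z\setminus N$ and define $\eta_v(Z)$ to make the same sum zero. Set all remaining values to zero. The translation $(v,\chi)\mapsto(v,\chi+\eta_v)$ preserves all colors and takes $X$ to $X'$, as required.

*Step 3: the intervals.* Let $\mathcal X_\sigma$ be the family of sections of size $p$ and color $\sigma$. The second part of (i) holds by definition, and (ii) follows from the extension property.

Choose a section $X^*$ over all of $V$ with $\operatorname{col}(X^*|Z)=\kappa(V\setminus Z)$ for every $Z\in\mathcal Z$. This is possible because different sets $Z$ involve different values of the functions $\chi_v$. Put

$$I_D=[\,X^*|(V\setminus T_D),\ X^*\,].$$

Its members are the sections $X_{D,J}=X^*|(V\setminus T_{D,J})$ for $J\subseteq[L]$. Those with $|J|=L-1$ have size $p$, and their colors are exactly the members of $D$.

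Suppose now that $|J|\ne L-1$. For all $D,D'$ and $\tau$, some $\gamma$ with $\rho(\gamma)=\tau$ takes $X_{D,J}$ to $X_{D',J}$. Indeed, if $|J|\le L-2$, the permutation in (2) satisfies (3). If $|J|=L$, the sections have size $p-1$ and (3) is vacuous.

Taking $\tau$ to be the identity shows that the $K$-orbit of $X_{D,J}$ does not depend on $D$. Taking $D'=D$ shows that every coset of $K$ contains an element fixing $X_{D,J}$, so this $K$-orbit is also a $\Gamma$-orbit. Let $\mathcal W$ be the union of these orbits over all $J$ with $|J|\ne L-1$. No member of $\mathcal W$ has size $p$, and (i) and (iii) follow. □

### 3.3. Proof of Theorem 1

Wires will carry values in the cyclic group $\mathbb Z_{13}$. The members of $S_0=\{0,1\}$ stand for the bit 0, and those of $S_1=\{3,9\}$ for the bit 1. Put $S=S_0\cup S_1$. The twelve differences of ordered pairs of distinct members of $S$ are all different. Hence

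$$S_b+t\not\subseteq S\qquad\text{for } b\in\{0,1\}\text{ and } t\neq0. \tag{4}$$

For a gate $g$, let $G_g$ be the group of assignments of values in $\mathbb Z_{13}$ to the wires at $g$. If $y$ assigns values to all wires, $y_g\in G_g$ denotes its restriction. Let $\Sigma_g=\{0,1\}\times G_g$ if $g$ is an input source, and $\Sigma_g=G_g$ otherwise. The group $G_g$ acts by translation, leaving the extra bit unchanged.

Apply Lemma 1 to obtain $E_g$, $\Gamma_g$, and $\rho_g$, using disjoint copies for different gates. A gate has at most four wires, so only finitely many instances of the lemma are needed. Their sizes are absolute constants.

*The graph.* As in Cai, Fürer and Immerman (1992), automorphisms of the graph will correspond to assignments to the wires. We first build a directed graph with colored arcs. It has a node $(w,q)$ for each wire $w$ and each $q\in\mathbb Z_{13}$. For each gate $g$ it has an anchor node, the nodes $E_g$, and a node for each element of $\Gamma_g$. Using separate colors for each item, we add

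1. a directed path through the anchors;
2. an arc from the anchor of $g$ to each node of $\Gamma_g$;
3. for $\gamma\in\Gamma_g$ and $e\in E_g$, an arc of color $e$ from $\gamma$ to $\gamma e$;
4. for $\gamma\in\Gamma_g$ and the $i$th wire $w$ at $g$, an arc of color $i$ from $\gamma$ to $(w,\rho_g(\gamma)_w)$.

Gates of the same kind reuse the same colors, so the number of colors is constant.

An automorphism fixes the anchors and preserves each $\Gamma_g$. Suppose it sends the identity of $\Gamma_g$ to $\gamma_g$. By the arcs in item 3, it sends each $e\in E_g$ to $\gamma_ge$, and therefore each $\gamma\in\Gamma_g$ to $\gamma_g\gamma$. By the arcs in item 4, it translates the nodes of each wire $w$ at $g$ by $\rho_g(\gamma_g)_w$. The two gates on a wire must give the same translation. Thus every automorphism is specified by

$$\text{an assignment } y\text{ to the wires, and elements }\gamma_g\in\Gamma_g\text{ with }\rho_g(\gamma_g)=y_g. \tag{5}$$

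Conversely, every such choice defines an automorphism.

We remove colors and directions by the method of Frucht (1939). Number the colors from 1. Replace an arc $(u,v)$ of color $i$ by a path $u,u',v',v$, and attach tails of lengths $2i$ and $2i+1$ at $u'$ and $v'$. Every original node meets at least two arcs, so repeatedly deleting leaves removes exactly the tails. The original nodes, colors, and directions can therefore be recovered, and the automorphisms are unchanged.

The resulting graph has bounded degree and $O(s)$ nodes. Add isolated nodes to bring the total to $k$, and call the result $\Delta$. The isolated nodes will always be unmarked, so their permutations can be ignored.

*The scenes.* For a scene $(\Delta,X)$ write $X_g=X\cap E_g$. Let $U$ consist of the scenes in which $X\subseteq\bigcup_gE_g$ and each $X_g$ belongs to the family $\mathcal W$, or to one of the families $\mathcal X_\sigma$, of its gate. By Lemma 1(i), this condition is invariant under automorphisms.

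If $X_g\in\mathcal W$, call $g$ *wild*. Otherwise $X_g\in\mathcal X_\sigma$ for a unique $\sigma$. This $\sigma$ consists of an *offset* $t_g\in G_g$ and, at an input source, a bit.

Call a scene in $U$ *clean* if no gate is wild and, on each wire, the offsets of the two gates agree. Automorphisms preserve cleanness and the input bits. In a clean scene, an automorphism can make all offsets zero. By Lemma 1(ii), there is thus exactly one clean scene with input bits $x$, up to isomorphism. This is $z_x$. Note that $U$ also contains scenes that are not clean.

*The expression.* For each gate define $D_g\subseteq\Sigma_g$ as follows.

- At a key source with bit $b$, $D_g=S_b$.
- At a guess source, $D_g=S$.
- At an input source, $D_g=\{(b,q):b\in\{0,1\},\ q\in S_b\}$.
- At a logic gate, $D_g$ consists of the assignments with some incoming value outside $S$, together with those whose values all lie in $S$ and represent a correct operation of the gate.
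- At the output gate, $D_g=\mathbb Z_{13}\setminus S_0$.

Let $\phi_a$ require that $X\subseteq\bigcup_gE_g$ and that $X_g\in I_{D_g}$ for every $g$. These requirements define an interval, so $\phi_a$ is an expression on $\Delta$.

A scene $(\Delta,X)$ satisfies $\phi_a$ exactly when some choice in (5) gives $\gamma_gX_g\in I_{D_g}$ for all $g$. Once $y$ is fixed, the elements $\gamma_g$ range independently over cosets of the kernels. By Lemma 1, a suitable $\gamma_g$ exists if and only if

$$X_g\in\mathcal W,\qquad\text{or}\qquad X_g\in\mathcal X_\sigma\text{ with }\sigma+y_g\in D_g. \tag{6}$$

In particular, $\phi_a\subseteq U$. We say that a gate that is not wild *sees* the values $t_g+y_g$ on its wires.

*Clean scenes.* Consider $z_x$, with all offsets zero. If (6) holds at every gate, then induction through the circuit shows that every wire carries a member of $S$, and that these values represent a computation on key $a$ and input $x$. The condition at the output gate says that the result is 1. Conversely, any accepting computation gives a suitable $y$. Hence $z_x\in\phi_a$ if and only if $C_a(x)=1$.

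*Other scenes.* Consider a scene in $U$ that is not clean. We construct $y$ by visiting the gates in topological order and choosing values for their outgoing wires.

Call a gate *free* if it is wild or sees a value outside $S$ on an incoming wire. A free gate satisfies (6) whatever its outgoing wires carry. For any other gate except the output gate, there is a bit $b$ such that (6) holds whenever the gate sees members of $S_b$ on all its outgoing wires. On each outgoing wire, among the values permitted in this way, choose one that makes the receiving gate free, if there is one. Otherwise choose any permitted value.

The receiver can always be made free if the sender is free. By (4), it can also be made free if neither gate is wild and their offsets on the wire differ. Since the scene is not clean, some gate is therefore free. So is every gate reachable from it, including the output gate. Thus (6) holds everywhere, and the scene is in $\phi_a$. This proves (1).

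Finally, the construction takes polynomial time. To classify a given scene, find an isomorphism from its adjacency relation to $\Delta$, if one exists. This takes polynomial time for graphs of bounded degree (Luks, 1982). Then look up each $X_g$ in a table of constant size. □

## 4. Difficulty of learning from queries

To apply Theorem 1 we must also limit what the learner's hypotheses can express. A *rectangle* is a set of pairs of the form $P\times Q$.

**Lemma 2.** Let $C$, $\Delta$, and $U$ be as in Theorem 1, and let $h$ be an existential conjunctive expression over $R_0$.

(i) Suppose $h$ contains a scene $z\in U$ but none of the scenes obtained from $z$ by changing **adjacent** on one ordered pair. Then $h$ is an expression on $\Delta$. In particular, this holds if $\emptyset\ne h\subseteq U$.

(ii) Suppose $h$ is an expression on $\Delta$. Then $z_x\in h$ if and only if some assignment $y$ meets a certain condition at each gate $g$. This condition is computable from $h$ in polynomial time, and depends only on $y_g$ and, at an input source, on its input bit.

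(iii) Suppose further that the gates are divided into two parts, holding inputs $u$ and $v$ respectively, with $t$ wires between the parts. Then $\{(u,v):z_{(u,v)}\in h\}$ is a union of at most $13^t$ rectangles.

**Proof.** For (i), fix a mapping under which $z$ satisfies $h$. If $h$ left some ordered pair of objects unconstrained under this mapping, changing that pair would leave $h$ satisfied. So the mapping is onto and every adjacency is specified. The changed scenes have asymmetric adjacency relations and lie outside $U$, which gives the last assertion.

For (ii), let $h$ have interval $[A,B]$. If $A\not\subseteq\bigcup_gE_g$, no $z_x$ satisfies $h$. Otherwise represent $z_x$ with zero offsets, using a fixed member of each family $\mathcal X_\sigma$. By (5), the condition at $g$ is that some $\gamma$ with $\rho_g(\gamma)=y_g$ has $A\cap E_g\subseteq\gamma X_g\subseteq B$.

For (iii), fix the values on the $t$ connecting wires. The remaining conditions separate into one on $u$ and one on $v$. □

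### 4.1. Number of queries required for exact learning

**Theorem 2.** There is a constant $c>0$ such that, for all sufficiently large $k$, any algorithm that exactly identifies every $k$-variable concept over $R_0$ with probability at least $1/2$ makes at least $2^{ck}$ queries in the worst case. This holds in each of the following settings.

(i) Scenes have at most $k$ objects. The algorithm may make membership queries, subset queries about arbitrary sets of scenes (with counterexamples), and equivalence queries about unions of at most $2^{ck}$ existential conjunctive concepts.

(ii) Scenes have any finite number of objects. The algorithm may make membership queries and equivalence queries about existential conjunctive concepts of any size.

**Proof.** We use an adversary argument of the kind in Angluin (1990) and Hellerstein, et al. (1996). Suppose that a set $f$ of scenes is not an allowed equivalence hypothesis, and that for a suitably distributed random key $a$,

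$$\Pr[\phi_a\text{ and }f\text{ disagree on }z]\le\beta\quad\text{for every scene }z. \tag{7}$$

In setting (i), suppose also that $f\subseteq\phi_a$ always.

Fix in advance an answer to each query, including any counterexample, that would be correct if $f$ were the target. The teacher gives this answer whenever it is correct for $\phi_a$. A positive answer to a subset query is always correct. Every other answer is correct provided $\phi_a$ agrees with $f$ on one specified scene.

Fix the learner's random choices and follow its first $q$ queries under these answers. The real run departs from this one with probability at most $q\beta$. If this run ends with an output, that output equals $\phi_a$ with probability at most $\beta$: either it is $f$, which is not a possible target, or it differs from $f$ on some scene. Success with probability $1/2$ therefore requires $(q+1)\beta\ge1/2$. It remains to arrange $\beta=2^{-\Omega(k)}$.

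We need hash functions with linear-size circuits (cf. Ishai, et al., 2008). By Spielman (1996), there are $\alpha>0$ and codes $\{0,1\}^m\to\{0,1\}^{m'}$, with $m\le m'=O(m)$, that have encoding circuits of size $O(m)$ and minimum distance at least $\alpha m'$. Given $1\le t\le m$, divide the positions into $t$ blocks of length at most $2m'/t$.

For $b\in\{0,1\}^{m'}$, define $H_b(u)\in\{0,1\}^t$ by taking, on each block, the inner product modulo 2 of $b$ with the codeword of $u$. Distinct codewords differ in at least $\alpha t/2$ blocks, so for uniform $b$,

$$\Pr[H_b(u)=H_b(v)]\le2^{-\alpha t/2}\qquad(u\ne v). \tag{8}$$

The map $(b,u)\mapsto H_b(u)$ has a circuit of size $O(m)$, with a constant independent of $t$.

*Setting (i).* Take $m=5t$. The circuit has inputs $u,v\in\{0,1\}^m$, and the key consists of two copies of a random $b$. One part of the circuit computes $H_b(u)$ and sends it along $t$ wires to the other part, which outputs 1 if it equals $H_b(v)$. Theorem 1 permits $t=\Theta(k)$. Let

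$$f=U\setminus\{z_{(u,v)}:u\ne v\}.$$

By (1), $f\subseteq\phi_a$, and by (8), condition (7) holds with $\beta=2^{-\alpha t/2}$.

A rectangle containing only pairs $(u,u)$ has at most one member. By Lemma 2, an existential conjunctive concept contained in $f$ thus contains at most $13^t$ of the $32^t$ scenes $z_{(u,u)}$. So $f$ is not a union of $2^t$ or fewer such concepts.

*Setting (ii).* Let $T$ be a constant to be chosen, and take $t=\lfloor m/T\rfloor$. The key consists of $b$ and a list of $T$ strings of length $t$. The circuit outputs 0 on $x\in\{0,1\}^m$ exactly when $H_b(x)$ is on the list. Its size is $O(m)$ with a constant independent of $T$. We may therefore fix $m=\Theta(k)$ first, and then choose $T$ so that $\binom{2^m}{T}>3^k$ for all large $k$.

For a set $Z$ of $T$ inputs, let $f_Z$ consist of the scenes that have a $k$-object subscene in $U\setminus\{z_x:x\in Z\}$. These sets are distinct. By Lemma 2(i), any of them that is existential conjunctive is an expression on $\Delta$, and there are only $3^k$ such expressions. Choose $Z$ so that $f=f_Z$ is not existential conjunctive.

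Let the key consist of a random $b$ and the list of values $H_b(x)$ for $x\in Z$. A scene satisfies $\phi_a$ exactly when one of its $k$-object subscenes does, so $\phi_a\subseteq f$. If $z\in f$, fix one subscene witnessing this. By (1) and (8), $\phi_a$ rejects that subscene with probability at most $T2^{-\alpha t/2}$. This gives (7) with $\beta=2^{-\Omega(k)}$. □

### 4.2. Time required for PAC learning

In the PAC model a polynomial sample contains enough information, so any lower bound must be computational.

**Theorem 3.** (i) Unless RP = NP, existential conjunctive concepts over $R_0$ are not PAC learnable in time polynomial in $k$ and $1/\epsilon$, even with both membership and subset queries and with $\delta=1/2$.

(ii) If one-way functions exist, then no polynomial-time algorithm using random examples and membership queries can predict these concepts with an inverse polynomial advantage over guessing, whatever form its hypotheses take. This holds for a family of targets that can be evaluated in polynomial time.

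**Proof.** For (i) we use the following result of Chalermsook, et al. (2014) on biclique covers. For every $\eta>0$, it is NP-hard to approximate within a factor $N^{1-\eta}$ the least number $r$ of rectangles whose union is the set of 1-entries of an $N\times N$ Boolean matrix $M$. We may assume that $N=2^\ell$ and $r\ge1$.

For each $t=0,\dots,\ell$, construct a circuit with inputs $u,v\in\{0,1\}^\ell$ and guess $i\in\{0,1\}^t$. Its key consists of two Boolean tables $P,Q$, and its output is $P(u,i)\wedge Q(v,i)$.

The first part of the circuit has one stage for each entry of $P$. It passes $(u,i)$ and an accumulator bit from stage to stage. Each stage compares $(u,i)$ with its own address and, if they agree, puts its key bit in the accumulator. The first part sends $i$ and $P(u,i)$ along $t+1$ wires to the second part, which looks up $Q(v,i)$ in the same way. There are $O(N^2)$ stages. Each has $O(\ell)$ gates and is wired only to its neighboring stages.

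Apply Theorem 1, with $k$ polynomial in $N$, and let

$$f=U\setminus\{z_{(u,v)}:M(u,v)=0\}.$$

If $2^t\ge r$, a cover of $M$ supplies a key with $\phi_a=f$, so $f$ is a legitimate target. We can answer membership queries for $f$ without knowing this key.

For any expression $h$ on $\Delta$, we can also decide in polynomial time whether $z_{(u,v)}\in h$. Indeed, the conditions of Lemma 2(ii) can be solved by dynamic programming along the stages, since each stage has only $13^{O(\ell)}=N^{O(1)}$ wire assignments. Fixing the $t+1$ connecting wires, we can compute the rectangles of Lemma 2(iii) in the same way.

This lets us answer a subset query $h\subseteq f$. If $h$ is empty, which is easily checked, answer yes. Otherwise test whether $h$ is an expression on $\Delta$, using Luks's algorithm, and answer no if it is not. If it has interval $[A,B]$, then $h\subseteq U$ exactly when $B\subseteq\bigcup_gE_g$ and every member of each $[A\cap E_g,B\cap E_g]$ lies in $\mathcal W$ or some $\mathcal X_\sigma$. This takes constant time per gate. It remains only to check that $h$ rejects the at most $N^2$ scenes removed from $U$.

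Now form a sample, labeled by $f$, consisting of all scenes $z_{(u,v)}$, one scene $z\in U$ that is not clean, and all scenes obtained from $z$ by changing **adjacent** on one ordered pair. As in Pitt and Valiant (1988), run the supposed learner on the uniform distribution over this sample, with $\epsilon$ less than the reciprocal of the sample size. Stop any run that exceeds the learner's time bound.

If $2^t\ge r$, the output is consistent with the sample with probability at least $1/2$. By Lemma 2 it is then an expression on $\Delta$, and we can extract from it a cover of $M$ by at most $13^{t+1}$ rectangles. For $t=\lceil\log_2r\rceil$ this number is at most $169r^4$.

Return the smallest valid cover found for any $t$, or the cover by rows if that is smaller. With probability at least $1/2$ the approximation ratio is at most

$$\min(169r^3,\ N/r)=O(N^{3/4}).$$

Hence NP $\subseteq$ BPP, which implies RP = NP (Ko, 1982).

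For (ii), one-way functions yield pseudorandom functions (Goldreich, Goldwasser & Micali, 1986; Håstad, et al., 1999). Let $C_a$ be such a function, and use the distribution of $z_x$ for uniform $x$. By Theorem 1, $\phi_a$ can be evaluated in polynomial time given $a$. Without $a$, each example and each membership query can be simulated with at most one call to $C_a$. A successful predictor would therefore distinguish $C_a$ from a random function. □

## 5. Finding consistent hypotheses using membership queries

### 5.1. Arbitrary relations

Haussler's subset query algorithm relies on the statement that two $k$-variable concepts contained in the target have, under some matching of their variables, a maximally specific common generalization (MSG) contained in the target (Haussler, 1989, Lemma 3). This can fail, because containment need not be witnessed by a single mapping.

For example, take one linear attribute with values $1,2,3$, and let the target require one object in the range $[1,2]$ and another in $[2,3]$. The positive scenes $(1,2)$ and $(3,2)$ have the MSG $([1,3],[2,2])$, which is contained in the target. The two MSG's of this hypothesis with the positive scene $(1,3)$ are $([1,3],[2,3])$ and $([1,3],[1,2])$. They contain the negative scenes $(3,3)$ and $(1,1)$, so the algorithm cannot continue.

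The next result uses a different method. Since a membership query is a subset query about the most specific expression for a scene, it also restores Haussler's theorem.

**Theorem 4.** Existential conjunctive concepts over arbitrary linear and tree-structured relations are PAC learnable with numbers of examples and membership queries polynomial in $n$, $k$, $1/\epsilon$, and $\log(1/\delta)$, in time $(k!)^2$ times such a polynomial. If each relation has at most $d$ values, they are exactly learnable with $\mathrm{poly}(n,k,d)$ membership queries and at most $k!+1$ equivalence queries.

**Proof.** Order the leaves of each tree from left to right, so that every atomic formula specifies a range of consecutive values. Draw a sample. If it has no positive example, return the empty concept. Otherwise restrict each relation to the values that occur in the sample.

Delete objects from a positive example for as long as some deletion leaves it positive. The result has exactly $r$ objects, where $r$ is the number of variables in the target. Next, replace single values by their predecessors for as long as some such replacement leaves the scene positive. This takes polynomially many queries. Call the result $z^-$.

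Under any mapping by which $z^-$ satisfies the target, each value is the least available value in its permitted range. Otherwise it could have been lowered while keeping the same mapping. Thus, up to isomorphism, $z^-$ consists of the lower ends of all the ranges. By raising values we similarly obtain a scene $z^+$ consisting of the upper ends.

Form the MSG of $z^-$ and $z^+$ under each of the $r!$ matchings, taking the smallest allowed range that contains each pair of matched values. One matching pairs the objects that correspond to the same target variable. In its MSG, each atomic formula permits exactly the same available values as in the target, so this MSG is consistent with the sample. Test all candidates on the sample and return a consistent one.

For exact learning, use all values of each relation. Obtain a positive example by proposing the empty concept, and then propose the $r!$ candidates in turn. □

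Thus a polynomial number of queries reveals both extremes of the target. The entire difficulty in Theorem 2 lies in matching these two scenes to each other.

### 5.2. Scenes without binary relations

When only attributes are present, the matching can be recovered efficiently.

**Theorem 5.** If there are no binary relations, existential conjunctive concepts are PAC learnable with membership queries in time polynomial in $n$, $k$, $1/\epsilon$, and $\log(1/\delta)$. If each attribute has at most $d$ values, they are exactly learnable with membership and equivalence queries in time $\mathrm{poly}(n,k,d)$. No query uses more than $k$ objects.

**Proof.** The target assigns to each of its $r$ variables a *box* $B_i$, the set of objects satisfying the restrictions on that variable. As before, we may assume the sample has a positive example, and we reduce it to $r$ objects. Let $o_1,\dots,o_m$ list all objects occurring in the sample. For $X\subseteq\{1,\dots,m\}$, let $\nu(X)$ be the number of boxes that contain some $o_j$ with $j\in X$. We first show how to compute $\nu$.

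Take $r$ copies of each $o_j$. Call a set of copies *independent* if its members can be assigned to distinct boxes containing them. These sets form a matroid (Edmonds & Fulkerson, 1965). Its bases are the $r$-element sets that form positive scenes, so a membership query tests whether a set is a basis. We already know one basis.

Suppose that an independent set $I$ is contained in a known basis $F$, and that $e\notin F$. By the augmentation property of matroids, $I\cup\{e\}$ is independent if and only if $(F\setminus\{e'\})\cup\{e\}$ is a basis for some $e'\in F\setminus I$. With at most $r$ queries we can decide this and, if so, obtain a basis containing $I\cup\{e\}$. The greedy algorithm therefore computes the rank of any set. The rank of the set of all copies of the objects indexed by $X$ is $\nu(X)$, because every box meeting these objects can be given a copy of its own.

We now apply the reconstruction method of Chakrabarty and Huang (2012) for coverage functions. The *trace* of a box at stage $j$ is the set of indices $i\le j$ for which it contains $o_i$. At stage 0 all $r$ traces are empty. Suppose we know the traces at stage $j$, with multiplicities. For each trace $P$, let $w(P)$ be the number of boxes with that trace that contain $o_{j+1}$. With $X=\{1,\dots,j\}\setminus P$, we have

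$$\nu(X\cup\{j+1\})-\nu(X)=\sum_{P'\subseteq P}w(P'),$$

where the sum is over traces. There are at most $r$ such equations. Solving them in order of increasing $|P|$ gives every $w(P)$, and hence the traces at stage $j+1$.

At stage $m$ we know which sample objects lie in each box. Let $\hat B_i$ be the smallest box containing the sample objects in $B_i$. Then $\hat B_i\subseteq B_i$, and the two boxes agree on all sample objects. The expression with boxes $\hat B_1,\dots,\hat B_r$ is therefore consistent with the sample.

For exact learning, begin with the empty concept and apply this procedure to the counterexamples received so far. Every hypothesis is contained in the target, so every counterexample is positive. Each one after the first strictly enlarges some $\hat B_i$, which can happen at most $rnd$ times. □

## 6. Extensions and open problems

Haussler also asked about the ordinary quantifier $\exists$, which allows several variables to denote one object. Our construction applies there too. If we omit the isolated nodes, $\Delta$ has no 4-cycle and no two leaves with a common neighbor, so distinct nodes have distinct neighborhoods. Add atomic formulae saying that no variable is adjacent to itself, and take the scenes in $U$ to have no loops. Every satisfying mapping of an expression on $\Delta$ is then automatically 1-1. The argument of Lemma 2(i), now applied to loops as well, still works for hypotheses with at most $k$ variables. Hence, for infinitely many $k$, Theorem 2(ii) holds for conjunctive queries with negated atoms when hypotheses have at most $k$ variables. We do not know whether additional variables help in that setting.

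Theorems 2 and 4 place the query complexity over $R_0$ between $2^{\Omega(k)}$ and $k!+\mathrm{poly}(k)$, and we have not closed this gap. Since a fixed graph supports only $3^k$ expressions, a lower bound of $2^{\Omega(k\log k)}$ would require targets that also leave adjacencies unspecified. In addition, the sets constructed in Lemma 1 are enormous, although their size is constant. Smaller ones would show whether the obstacle arises for scenes of realistic size.

Finally, our hard targets have bounded degree, but their treewidth grows with $k$. It would be interesting to know whether the method of Theorem 5 extends to targets whose underlying graphs are trees or have bounded treewidth.
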